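# Strong Stationarity for Optimal Control of Variational Inequalities by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong stationarity theorem of Christof, Meyer, Schweizer and Turek under its original hypotheses. The two main hypotheses are that the directional derivative of the control-to-state map solves a strongly monotone linear variational inequality on a closed convex cone, and that the admissible directions are dense in the control space. The regularity of the adjoint state and both sign conditions follow together from one separation of a point from a bounded convex set. No auxiliary variational inequality is solved, and neither the directional derivative nor the primal optimality condition is extended to a larger space.

**Mathematics Subject Classification (2020).** 49K27, 49J40, 90C33.

**Keywords.** Optimal Control of Variational Inequalities, Strong Stationarity, Separation of Convex Sets.

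## 1. Introduction

This note deals with first-order conditions for control problems in which the state solves a variational inequality (VI). The derivative of the state is then typically nonlinear in the direction, so that there is no adjoint operator from which multipliers could be computed. Local optimality still gives a primal inequality, known as Bouligand (B-)stationarity. The difficulty lies in passing from this inequality to the multiplier system called *strong stationarity*. Christof, Meyer, Schweizer and Turek [4, Theorem 2.7], building on [3], accomplish this in an abstract framework that covers VIs of the first and the second kind.

Two methods are established for such results. One adapts the auxiliary problems of finite-dimensional complementarity programming, see [5, 8]. The other goes back to Mignot [6, Proposition 4.1]. It is the method of [4], and it also underlies [7, Section 5] and [9, Theorem 5.3]. The shortest version known to us is Wachsmuth's proof of [10, Theorem 6.1]. It first shows that the adjoint state $p$ lies in the space $V$ of linearized states. It then extends B-stationarity from the control space $U$ to the dual space $V^*$. Finally, it tests with two families of directions, one for each sign condition. The extension is needed because these directions generally lie outside $U$.

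The proof below uses admissible directions only. Its starting point is that strong stationarity can be written as
$$p+v\in C_v\qquad\text{for all $v$ in the cone of the linearized VI,}$$
where $C_v$ is the intersection of that cone with an ellipsoid that does not depend on $p$. This inclusion makes sense for every $p\in U$, so no regularity has to be established beforehand. If it failed, an admissible direction would separate $p+v$ from $C_v$. A multiple of the derivative in that direction then contradicts the separation.

The framework, the theorem, and the formulas for the two multipliers are those of [4]. Separation from a weakly compact set is a classical way to prove range inclusions in linear control theory, cf. [11, Part IV, Chapter 2]. Our contribution is the reformulation by the sets $C_v$ and the resulting proof. The only results quoted in the proof are two textbook facts, which are stated in Appendix A.

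**Notation**

All spaces are real. We write $\langle\cdot,\cdot\rangle$ for dual pairings, $(\cdot,\cdot)_U$ for the scalar product of $U$, and $\mathcal L(X,Y)$ for the bounded linear operators from $X$ to $Y$. As in [4], an embedding $X\hookrightarrow Y$ is linear, continuous and injective, and we use it to regard $X$ as a subspace of $Y$. The adjoint of $A\in\mathcal L(V,V^*)$ is defined by $\langle A^*v,w\rangle=\langle Aw,v\rangle$.

## 2. Strong Stationarity in the Abstract Setting

The problem under study is
$$\min\ J(y,u)\quad\text{s.t.}\quad y=S(u),\quad u\in U_{\rm ad}.\tag{P}$$

**Assumption 2.1 (Standing Assumptions).** *Throughout the note,*

- *$U$ is a Hilbert space, identified with its dual, and $Y$ is a normed space;*
- *$J:Y\times U\to\mathbb R$ is Fréchet differentiable and $S:U\to Y$ is continuous;*
- *$U_{\rm ad}$ is a non-empty, closed and convex subset of $U$.*

We fix a local minimizer $\bar u$ of (P) with state $\bar y=S(\bar u)$. The set of admissible directions is
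$$D:=\{\beta(u-\bar u):u\in U_{\rm ad},\ \beta>0\}.$$
The following primal condition is standard, cf. [4, Proposition 2.2].

**Proposition 2.2 (Bouligand Stationarity).** *If $h\in D$ and the directional derivative $S'(\bar u;h)$ exists in $Y$, then*
$$\langle\partial_yJ(\bar y,\bar u),S'(\bar u;h)\rangle+(\partial_uJ(\bar y,\bar u),h)_U\ge0.\tag{2.1}$$

*Proof.* For small $t>0$, the control $\bar u+th$ is admissible by convexity, and its state is $\bar y+tS'(\bar u;h)+o(t)$. By local optimality, $J(S(\bar u+th),\bar u+th)-J(\bar y,\bar u)$ is non-negative for small $t$. By Fréchet differentiability, this difference equals $t$ times the left-hand side of (2.1), up to $o(t)$. Divide by $t$ and let $t\searrow0$. $\square$

The next two hypotheses are Assumptions 2.3 and 2.4 of [4]. The objects $V$, $A$ and $\mathcal K$ may depend on $\bar y$. Since $\bar y$ is fixed, we omit it from the notation.

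**Assumption 2.3 (Structure of the Directional Derivative).** *There are*

- *a Hilbert space $V$ with $V\hookrightarrow Y$ and $V\hookrightarrow U$, the second embedding being dense,*
- *an operator $A\in\mathcal L(V,V^*)$, not necessarily symmetric, and $\alpha>0$ with $\langle Aw,w\rangle\ge\alpha\|w\|_V^2$ for all $w\in V$,*
- *a non-empty, closed and convex cone $\mathcal K\subset V$,*

*such that, for each $h\in D$, the derivative $\delta=S'(\bar u;h)$ exists and solves*
$$\delta\in\mathcal K,\qquad\langle A\delta,z-\delta\rangle\ge(h,z-\delta)_U\quad\forall z\in\mathcal K.\tag{2.2}$$

**Assumption 2.4 (Constraint Qualification).** *The set $D$ is dense in $U$.*

We can now state and prove [4, Theorem 2.7]. Functionals on $Y$ act on $V$ by restriction.

**Theorem 2.5 (Strong Stationarity).** *If Assumptions 2.3 and 2.4 hold at the local minimizer $\bar u$ of* (P)*, then there are $p\in V$ and $\mu\in V^*$ with*
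$$p+\partial_uJ(\bar y,\bar u)=0\quad\text{in }U^*,\tag{2.3a}$$
$$A^*p+\mu=\partial_yJ(\bar y,\bar u)\quad\text{in }V^*,\tag{2.3b}$$
$$p\in\mathcal K,\qquad\langle\mu,v\rangle\ge0\quad\forall v\in\mathcal K.\tag{2.3c}$$

*Proof.* Put $p:=-\partial_uJ(\bar y,\bar u)\in U$, which is (2.3a), and $g:=\partial_yJ(\bar y,\bar u)\in V^*$. Fix $v\in\mathcal K$ and set $\ell:=g+A^*v$. We claim that
$$p+v\in C_v:=\{w\in\mathcal K:\langle Aw,w\rangle\le\langle\ell,w\rangle\}.\tag{2.4}$$

The quadratic form $\langle Aw,w\rangle$ is continuous and coercive, so $C_v$ is closed, convex and bounded in $V$. By Lemma A.1, it has the same properties in $U$. Moreover, $0\in C_v$. If (2.4) fails, then strict separation (Lemma A.2) gives $h\in U$ with
$$\sup_{w\in C_v}(h,w)_U<(h,p+v)_U.$$
Both sides are continuous in $h$ because $C_v$ is bounded. By Assumption 2.4, we may therefore take $h\in D$.

Let $\delta:=S'(\bar u;h)$. Then (2.1) reads $(h,p)_U\le\langle g,\delta\rangle$, and (2.2) with $z=\delta+v$ reads $(h,v)_U\le\langle A\delta,v\rangle$. Their sum is $(h,p+v)_U\le\langle\ell,\delta\rangle$, and hence
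$$(h,w)_U<\langle\ell,\delta\rangle\qquad\forall w\in C_v.\tag{2.5}$$
The choice $w=0$ shows $\langle\ell,\delta\rangle>0$. Thus $\delta\ne0$, and there is $t>0$ with $t\langle A\delta,\delta\rangle=\langle\ell,\delta\rangle$. Multiplying this equation by $t$ shows $t\delta\in C_v$. But (2.2) with $z=0$ gives
$$(h,t\delta)_U\ge t\langle A\delta,\delta\rangle=\langle\ell,\delta\rangle,$$
which contradicts (2.5). This proves (2.4).

For $v=0$, the claim gives $p\in\mathcal K\subset V$. We may thus define $\mu:=g-A^*p\in V^*$, which is (2.3b). For arbitrary $v\in\mathcal K$, the claim now says
$$0\le\langle\ell-A^*(p+v),p+v\rangle=\langle\mu,p+v\rangle.$$
Replace $v$ by $sv$, divide by $s>0$, and let $s\to\infty$ to obtain $\langle\mu,v\rangle\ge0$. $\square$

*Remark 2.6.* The last display explains the choice of $C_v$. Condition (2.3c) implies that $w=p+v$ satisfies $w\in\mathcal K$ and $\langle g-A^*p,w\rangle\ge0$. Substituting $p=w-v$ turns these two conditions into the definition of $C_v$.

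*Remark 2.7.* Local optimality enters only through (2.1). Under Assumptions 2.3 and 2.4, the proof therefore yields (2.3) at every B-stationary point. The converse implication is [4, Proposition 2.8].

## 3. Comparison with the Classical Approach

### 3.1. The Steps of Mignot's Method

In the setting of Section 2, the short form of Mignot's argument given in [10] consists of the following steps.

1. Solve (2.2) for every right-hand side in $V^*$ by the Lions–Stampacchia theorem, and show that the solution operator $G:V^*\to V$ is Lipschitz continuous.
2. Derive $|(p,h)_U|\le c\|h\|_{V^*}$, extend this functional to $V^*$, and use reflexivity to obtain $p\in V$.
3. Show by separation that $U$ is dense in $V^*$, and pass to the limit to extend (2.1) to all $h\in V^*$.
4. Check that $G$ vanishes on the polar cone of $\mathcal K$, and deduce $p\in\mathcal K$ from the bipolar theorem, which is a second separation.
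5. Check that $G(Av)=v$ for $v\in\mathcal K$, and deduce the sign of $\mu$.

In [10], the operator in step 1 comes from the preceding sensitivity analysis, and the density in step 3 is assumed. In the abstract framework both must be supplied, as is done in [4]. There, step 4 is carried out by means of two auxiliary VIs.

The proof of Theorem 2.5 retains one separation and one use of reflexivity. It needs no existence or stability theory for VIs, no extension of functionals, and no density in $V^*$. The conclusions of steps 2, 4 and 5 are all read off from (2.4). To prove that inclusion, we use (2.1) in one direction and (2.2) with two test functions.

### 3.2. A Setting without a Continuous Solution Operator

The following observation confirms that step 1 is not used implicitly.

**Proposition 3.1.** *Theorem 2.5 remains true if the strong monotonicity in Assumption 2.3 is weakened to*
$$\langle Aw,w\rangle\ge0\quad\forall w\in V,\qquad\langle Aw,w\rangle\ge\alpha\|w\|_V^2\quad\forall w\in\mathcal K,\tag{3.1}$$
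*all other hypotheses being kept. Here $S'(\bar u;h)$ need not be the only solution of* (2.2)*.*

*Proof.* Strong monotonicity was used three times. The convexity of $C_v$ needs only the first condition in (3.1), since a non-negative quadratic form is convex. The boundedness of $C_v$ and the positivity of $\langle A\delta,\delta\rangle$ for $\delta\in\mathcal K\setminus\{0\}$ need only the second. $\square$

For example, let $V=U=\mathbb R^2$, $\mathcal K=[0,\infty)^2$ and $\langle Aw,z\rangle=(w_1+w_2)(z_1+z_2)$. Then (3.1) holds with $\alpha=1$. The only solution of (2.2) is $(h_1,0)$ if $h_1>h_2>0$, and $(0,h_2)$ if $h_2>h_1>0$. Hence no selection of solutions is continuous at $h=(1,1)$, and the Lipschitz operator of step 1 does not exist.

## 4. Conclusion

Under Assumptions 2.1, 2.3 and 2.4, strong stationarity follows from one separation argument in the control space. Since hypotheses and conclusion agree with [4, Theorem 2.7], the applications in [4, Section 3] carry over unchanged. These are the obstacle problem, static elastoplasticity and, under the additional assumptions on the state made there, the lasso and Mosolov problems. The density of the admissible directions remains essential to the argument, as it is what allows the separating direction to be chosen admissible.

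## Appendix A. Auxiliary Results

For reference, we record the two textbook facts used in the proof of Theorem 2.5.

**Lemma A.1.** *Let $V\hookrightarrow U$ be Hilbert spaces. Every closed, convex and bounded subset of $V$ is closed, convex and bounded in $U$.*

*Proof.* The embedding preserves convexity and boundedness. The set is weakly compact in $V$ [2, Corollary 3.22], and bounded linear maps are weakly continuous [2, Theorem 3.10]. It is therefore weakly compact in $U$, and in particular closed. $\square$

**Lemma A.2.** *Let $C$ be a non-empty, closed and convex subset of a Hilbert space $U$, and let $x\in U\setminus C$. Then there is $h\in U$ with $\sup_{w\in C}(h,w)_U<(h,x)_U$.*

*Proof.* Let $x_0$ be the projection of $x$ onto $C$ (see [1, Chapter 3]) and put $h:=x-x_0\ne0$. Then $(h,w)_U\le(h,x_0)_U=(h,x)_U-\|h\|_U^2$ for all $w\in C$. $\square$
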